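# Tight Safety Guarantees for Test-time Reinforcement Learning in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization toward a blueprint limits the harm that test-time training can do in two-player zero-sum games. For a blueprint with exploitability $\epsilon$, regularization weight $\eta$ and payoffs in $[-1,1]$, Kubicek, Lisý and Sandholm showed that exploitability grows by at most $2\sqrt{\epsilon/\eta}$. In this work, we show that the worst-case growth is
$$\Theta\big(\min\{1,\ \sqrt{\epsilon/\eta},\ \epsilon/\eta+\epsilon/\eta^2\}\big),$$
and we find the exact leading constant in three limiting regimes. For strong blueprints the loss is thus linear in $\epsilon$, whatever the size of the game. Bounds of the same form hold at every iterate of magnetic mirror descent and for a moving magnet. We also prove that nested Bayesian subgame solving has a linear guarantee in the full game, provided that its regularization is scaled by reach probabilities. This guarantee does not depend on the number or depth of the subgames.

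## 1 Introduction

An agent that refines a precomputed *blueprint* during play risks making it easier to exploit. Resolving gadget games remove this risk, but their guarantee needs the opponent's counterfactual best-response values [2, 3]. The update-equivalence framework controls it by making only one update [4].

Kubicek, Lisý and Sandholm [1] identified a third safeguard. Training can run to convergence if it is regularized toward a fixed strategy, the *magnet*. For payoffs bounded by $L$, a magnet with exploitability $\epsilon$ and regularization weight $\eta$, their Theorem 3 bounds the exploitability of the solution $\pi^\eta$ by
$$\mathcal E(\pi^\eta)\le \epsilon+2L\sqrt{\epsilon/\eta}.\tag{1}$$

To our knowledge, (1) is the best game-independent bound in terms of $\epsilon$. Earlier bounds scale with $\eta$ times the logarithm of the inverse smallest magnet probability, and do not vanish with $\epsilon$ [5, 6]. Recent fast rates for KL-regularized games concern the gap in the regularized game [7].

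Bound (1) leaves three questions open. It allows the ratio $\mathcal E(\pi^\eta)/\epsilon$ to diverge as the blueprint improves. It describes only the limit of training with a fixed magnet. Finally, as its authors note, applying it to a subgame does not control exploitability in the full game.

In this work, we address all three. We prove that the ratio is bounded by a quadratic polynomial in $L/\eta$, and we give matching lower bounds for all $\epsilon$ and $\eta$. We then extend the guarantee to finite training, to moving magnets and to nested subgame solving.

The proof of (1) applies Pinsker's inequality between the solution and the magnet. Their KL divergence can be of order $\epsilon$, so that route stops at $\sqrt\epsilon$. We instead pass through the regularized best response to the magnet, which lies within $\ell_1$ distance $2\epsilon/\eta$ of it. From there we use the standard stability argument based on skew symmetry, as in [7, Lemma 3].

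## 2 Background

In a matrix game $\mathcal R$, Player 1 receives $u(\pi)=\pi_1^\top\mathcal R\pi_2$ from Player 2, and all entries satisfy $|\mathcal R_{ij}|\le L$. The exploitability of a profile is the sum of the two players' exploitabilities,
$$\mathcal E(\pi)=\max_{\pi_1'}u(\pi_1',\pi_2)-\min_{\pi_2'}u(\pi_1,\pi_2').$$

We use the same definition in finite extensive-form games with perfect recall, where $L$ bounds the total payoff of a play. There $\pi_i(s)$ is player $i$'s action distribution at the information set (infoset) $s$. We write $P_i^\pi$ for player $i$'s contribution to a reach probability, and $P_{-i}^\pi$ for that of chance and the opponent.

### 2.1 Subgame solving

The common-knowledge subgame at a public state consists of the histories in that state and all their continuations. It is a union of infosets, and any two such subgames are nested or disjoint. The *Bayesian gadget game* draws a root history in proportion to its reach under the current profile and then plays the subgame.

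### 2.2 Regularized algorithms for games

Throughout, the magnet $\pi^M$ has full support. In a matrix game, the regularized equilibrium $\pi^\eta$ is the unique saddle point of
$$u(\pi)-\eta\,\mathrm{KL}(\pi_1,\pi_1^M)+\eta\,\mathrm{KL}(\pi_2,\pi_2^M).$$

Magnetic mirror descent (MMD) [8] approaches it by the simultaneous updates
$$\pi_i^k=\arg\max_{\pi_i}\ u_i(\pi_i,\pi_{-i}^{k-1})-\eta\,\mathrm{KL}(\pi_i,\pi_i^M)-\tfrac1\alpha\mathrm{KL}(\pi_i,\pi_i^{k-1}),$$
where $u_1=u=-u_2$ and $0<\alpha\le\eta/L^2$. Moving-magnet methods repeatedly replace the magnet by the latest regularized equilibrium [9].

## 3 Safe subgame solving with a magnet

We begin with Matching Pennies with an exit. Player 2 either leaves, for payoff 0, or stays and secretly picks a side. Player 1 sees that the game continues and guesses the side, receiving $1$ if right and $-1$ if wrong.

Let the blueprint of Player 1 be uniform. Let Player 2 pick Heads with probability $3\delta/4$, pick Tails with probability $\delta/4$, and otherwise leave. Then $\epsilon=\delta/2$.

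In the Bayesian gadget, Heads is worth $1/2$ to Player 1 and Tails is worth $-1/2$. Solving it with weight $\eta$ gives $\pi_1(H)-\pi_1(T)=\tanh(1/(2\eta))$, and Player 2 wins this amount by always picking Tails. For $\eta=0.2$ the loss exceeds $0.98$, however small $\epsilon$ is. So a Bayesian gadget with a constant weight admits no full-game bound that vanishes with $\epsilon$.

If the weight is divided by the reach $\delta$, the loss becomes $\tanh(\epsilon/\eta)\le\epsilon/\eta$. We will show that this linear behavior is general. Proofs are in Appendix A.

### 3.1 Solving with a fixed magnet

Let $\lambda=L/\eta$ and $c=(1+\sqrt2)/2$.

**Theorem 1.** *Consider a matrix game, a magnet with exploitability $\epsilon$, and any $\eta>0$. Then*
$$\mathcal E(\pi^\eta)\le\epsilon+\min\Big\{L\sqrt{2\epsilon/\eta},\ \ (2\lambda+2c\lambda^2)\,\epsilon,\ \ (5\lambda+c\lambda^2)\,\epsilon\Big\}.$$

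This is smaller than (1) for every $\epsilon>0$. At fixed $\eta$, it replaces $O(\sqrt\epsilon)$ by $O(\epsilon)$. Each of the three terms is asymptotically exact in some regime.

**Theorem 2.** *Let $\Phi(\epsilon,\eta)$ be the supremum of $\mathcal E(\pi^\eta)-\mathcal E(\pi^M)$ over matrix games with entries in $[-1,1]$ and magnets with exploitability at most $\epsilon$. For all $0<\epsilon\le2$ and $\eta>0$,*
$$\tfrac1{44}\Psi\le\Phi\le\tfrac52\Psi,\qquad \Psi=\min\Big\{1,\ \sqrt{\epsilon/\eta},\ \epsilon/\eta+\epsilon/\eta^2\Big\}.$$
*Moreover, writing $\sim$ for a ratio that tends to 1:*

1. *$\Phi\sim\sqrt{2\epsilon/\eta}$ when $\epsilon/\eta\to0$ and $\epsilon/\eta^3\to\infty$.*
2. *$\Phi\sim c\,\epsilon/\eta^2$ when $\eta\to0$ and $\epsilon/\eta^3\to0$.*
3. *$\Phi\sim2\epsilon/\eta$ when $\eta\to\infty$ and $\epsilon\to0$.*

*All lower bounds use at most four actions per player.*

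The square root is therefore the true rate only in the window $\eta^3\lesssim\epsilon\lesssim\eta$. Below that window, the worst case has two stages. One player corrects a small mistake by moving probability of order $\epsilon/\eta$, and the other player's reaction amplifies the move by $1/\eta$.

### 3.2 Finite training and moving magnets

**Theorem 3.** *Consider a matrix game and a full-support profile $\pi^0$ with exploitability $\epsilon$. Let $\pi^K$ and $T$ be given by one of the following.*

*(a) Each $\pi^k$ is the regularized equilibrium with magnet $\pi^{k-1}$ and weight $\eta_k$, and $T=\sum_{k=1}^K1/\eta_k$.*

*(b) The $\pi^k$ are MMD iterates with magnet $\pi^0$, and $T=(1-(1+\alpha\eta)^{-K})/\eta\le\min\{K\alpha,1/\eta\}$.*

*Then*
$$\mathcal E(\pi^K)\le\epsilon+\min\Big\{2L\sqrt{T\epsilon},\ \ (2LT+12L^2T^2)\,\epsilon\Big\}.$$

Part (b) covers every stopping time between a single update and convergence. In part (a) with constant weights, iterating (1) would give a bound of order $\epsilon^{2^{-K}}$. Our bound is linear in $\epsilon$ and quadratic in $K$.

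### 3.3 Nested subgame solving

We now take the magnet to be a fully mixed blueprint in an extensive-form game. For infoset weights $w(s)>0$, define
$$D_w(\pi_i,\pi_i')=\sum_s w(s)\,P_i^\pi(s)\,\mathrm{KL}(\pi_i(s),\pi_i'(s)),$$
where the sum is over player $i$'s infosets. This is the Bregman divergence of the dilated entropy [10], and it is convex in the sequence form of $\pi_i$. Let
$$V(\pi)=u(\pi)-\eta D_w(\pi_1,\pi_1^M)+\eta D_w(\pi_2,\pi_2^M).$$

*Solving a subgame* means replacing the current profile inside it by the saddle point of $V$, with play elsewhere frozen. This needs only the subgame, its weights and the reaches of its roots. It is a Bayesian gadget in which the regularization weight at $s$, relative to conditional values, is $\eta w(s)/\sum_{h\in s}P^\pi_{-i}(h)$.

*Nested solving* starts from $\pi^M$ and solves any collection of subgames, ancestors first, always with magnet $\pi^M$. Finally, let
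$$\rho(s)=\max_{\pi}\sum_{h\in s}P_{-i}^\pi(h)\le1$$
be the largest counterfactual reach of $s$.

**Theorem 4.** *Consider a blueprint with exploitability $\epsilon$, and let $\hat\pi$ be the result of nested solving. The following bounds hold in the full game.*

*(a) If $w\ge\rho$, then $\mathcal E(\hat\pi)\le\epsilon+L\sqrt{2\epsilon/\eta}$.*

*(b) If $w\equiv1$, then also $\mathcal E(\hat\pi)\le(1+2\lambda+2c\lambda^2)\,\epsilon$.*

*The bound of Theorem 3 also holds in the full game when either of its procedures is run in a family of disjoint subgames, with common parameters and with $D_1$ in place of KL.*

Matrix games solved at the root are a special case, so Theorem 2 shows that the guarantee for $w\equiv1$ has the optimal order. The choice $w=\rho$ is less conservative, because it does not increase the regularization after unlikely chance events. It does, however, lose the linear rate.

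**Theorem 5.** *Let $0<\eta<1/4$ and $\gamma=\frac12-\frac12\log_4(1-3\eta)<1$. There are games with $L=1$ and blueprints with arbitrarily small exploitability $\epsilon>0$ for which solving at the root with $w=\rho$ gives*
$$\mathcal E(\hat\pi)\ge\tfrac38\,\eta\,(\epsilon/4)^\gamma.$$

Since $\gamma\to1/2$ as $\eta\to0$, no exponent larger than $1/2$ is valid in Theorem 4(a) for all $\eta$.

## 4 Conclusion and discussion

We have determined, up to absolute constants, how much solving with a fixed entropic magnet can increase exploitability. For strong blueprints the increase is linear in the blueprint's own exploitability. The linear rate persists under early stopping, magnet updates and suitably scaled nested subgame solving.

Our analysis assumes exact beliefs and expectations, and nested solves are exact. It does not cover function approximation or knowledge-limited subgames. The scaling also makes updates smaller in rarely reached subgames, and we have not measured the effect of this on playing strength. For $w=\rho$ and fixed $\eta<1/4$, the optimal exponent lies in $[1/2,\gamma]$, and its value remains open.

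## A Proofs

### A.1 Preliminaries

Write $z=(x,y)$ for a profile and $m=(p,q)$ for the magnet. To cover subgames later, we partition each player's pure strategies into *blocks*. Let $Z$ be the set of profiles that give every block the same mass as $m$. All optimization is over $Z$, but $\mathcal E$ is measured in the unrestricted game. One block per player gives the ordinary matrix game.

For any pair of vectors $z=(x,y)$, put
$$Gz=(\mathcal Ry,-\mathcal R^\top x),\qquad |z|=\|x\|_1+\|y\|_1,\qquad \|z\|=\big(\|x\|_1^2+\|y\|_1^2\big)^{1/2}.$$
Then
$$\langle z,Gz\rangle=0,\qquad |\langle z,Gz'\rangle|\le L\|z\|\|z'\|,\qquad \|z\|\le|z|\le\sqrt2\|z\|.$$
For profiles, KL is summed over the two players. Hölder's and Pinsker's inequalities give
$$\mathcal E(z)\le\epsilon+L|z-m|,\qquad \mathrm{KL}(z,z')\ge\tfrac12\|z-z'\|^2.\tag{2}$$

For $z\in Z$ with full support, let $z^\theta$ be obtained by multiplying $z$ coordinatewise by $e^\theta$ and rescaling each block to its original mass. This point maximizes $\langle\theta,\cdot\rangle-\mathrm{KL}(\cdot,z)$ over $Z$, and $(z^\theta)^{\theta'}=z^{\theta+\theta'}$. The regularized equilibrium is the solution of $z=m^{Gz/\eta}$.

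The vector $\log(z^\theta/z)-\theta$ is constant on blocks, so it is orthogonal to differences of points of $Z$. In particular,
$$\langle z^\theta-z,\theta\rangle=\mathrm{KL}(z^\theta,z)+\mathrm{KL}(z,z^\theta)\ge\|z^\theta-z\|^2.\tag{3}$$

For a pure strategy $i$ of either player, let $g_i=\max_j(Gm)_j-(Gm)_i\ge0$, where $j$ ranges over the block of $i$. Let $\Delta(z)=\langle g,z\rangle\ge0$. For $z\in Z$,
$$\langle z-m,Gm\rangle=\Delta(m)-\Delta(z),\qquad \Delta(m)=\max_{z'\in Z}\langle z',Gm\rangle\le\epsilon.\tag{4}$$

**Lemma 6.** *For $z\in Z$ with full support and $t\ge0$, we have $|z^{tGm}-z|\le2t\Delta(z)$.*

*Proof.* We have $z^{tGm}=z^{-tg}$. Since $g\ge0$, the rescaling factors are at least 1, so $(z^{-tg})_i\ge z_ie^{-tg_i}$. The two profiles have equal total mass. Hence
$$|z^{-tg}-z|=2\sum_i\big(z_i-(z^{-tg})_i\big)_+\le2\sum_iz_i(1-e^{-tg_i})\le2t\Delta(z).\qquad\square$$

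### A.2 Proof of Theorem 1

Let $z$ be the regularized equilibrium and $\delta=\epsilon/\eta$. By (2), it suffices to bound $|z-m|$. The first two bounds hold for arbitrary blocks.

**First bound.** This is the argument of [1], keeping both directions of the divergence. By (3), skew symmetry and (4),
$$\eta\|z-m\|^2\le\langle z-m,Gz\rangle=\langle z-m,Gm\rangle\le\epsilon.$$
Thus $|z-m|\le\sqrt{2\delta}$.

**Second bound.** Let $m'=(p',q')=m^{Gm/\eta}$. Lemma 6 gives $|m'-m|\le2\delta$. Put $a=\|x-p'\|_1$ and $b=\|y-q'\|_1$. Since $z=(m')^{G(z-m)/\eta}$, inequality (3) and skew symmetry give
$$\eta(a^2+b^2)\le\langle z-m',G(z-m)\rangle=\langle z-m',G(m'-m)\rangle.\tag{5}$$

For $A,B,C\ge0$, completing the squares and applying Cauchy–Schwarz shows that
$$a^2+b^2\le Aa+Bb+C\quad\Longrightarrow\quad a+b\le\tfrac{A+B}2+\sqrt2\sqrt{\tfrac{(A+B)^2}4+C}.\tag{6}$$

The right side of (5) is at most $La\|q'-q\|_1+Lb\|p'-p\|_1$. So (6) applies with $A+B\le2\lambda\delta$ and $C=0$, and gives $a+b\le2c\lambda\delta$. Therefore
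$$|z-m|\le(2+2c\lambda)\delta.\tag{7}$$

**Third bound.** Here each player has one block. Let $\sigma=\sum_ip_i(1-e^{-g_i/\eta})$. Then $(1-\sigma)p'_i=p_ie^{-g_i/\eta}\le p_i$, so $p=(1-\sigma)p'+\sigma r_1$ for some probability vector $r_1$. Likewise $q=(1-\tau)q'+\tau r_2$, and $\sigma+\tau\le\delta$.

The right side of (5) equals
$$\tau(x-p')^\top\mathcal R(q'-r_2)+\sigma(r_1-p')^\top\mathcal R(y-q').$$
The terms containing $r_1$ and $r_2$ sum to at most $L(\tau a+\sigma b)$. The quantities $(x-p')^\top\mathcal Rq'$ and $p'^\top\mathcal R(q'-y)$ are at most the respective players' best-response gains at $m'$. Those gains are nonnegative, and by (2) their sum is $\mathcal E(m')\le(1+2\lambda)\epsilon$. Hence
$$a^2+b^2\le\lambda(\tau a+\sigma b)+(1+2\lambda)\delta^2.$$
Since $\lambda^2/4+2\lambda+1\le(\lambda/2+2)^2$, implication (6) gives $a+b\le(c\lambda+2\sqrt2)\delta$. Adding $|m'-m|\le2\delta$ yields $|z-m|\le(5+c\lambda)\delta$. $\square$

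### A.3 Proof of Theorem 2

All upper bounds follow from Theorem 1 and $\mathcal E\le2$.

The examples below have a test action $\mathsf t$ with magnet probability zero. This is harmless. The equation $z=m^{Gz/\eta}$ still has a unique solution, namely that of the game restricted to the supports. By compactness and uniqueness, the solution is continuous in $(m,\mathcal R)$. We can therefore perturb $m$ to full support, and scale $\mathcal R$ by a factor tending to 1 from below to keep $\mathcal E(m)\le\epsilon$.

Each example also has a bad action $\mathsf b$ with magnet probability $\mu$. If solving multiplies its odds by $\omega$, then
$$\mu-x_{\mathsf b}=\frac{\mu(1-\mu)(1-\omega)}{1-\mu+\mu\omega},\tag{8}$$
which is at least $\mu(1-\mu)(1-\omega)$ when $\omega\le1$.

On the actions $(+,-,\mathsf b)$, define $\sigma=(1,-1,0)$, $\beta=(0,0,1)$ and $p^\mu=(\frac{1-\mu}2,\frac{1-\mu}2,\mu)$.

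**Game I.** The rows are $+,-,\mathsf b,\mathsf t$ and the columns are $+,-,\mathsf t$. Take parameters $h,k,d\ge0$ with $\mu d=\epsilon$. For $i,j\ne\mathsf t$, set
$$\mathcal R_{ij}=\sigma_j\big(k\sigma_i+h(\beta_i-\mu)\big)-d\beta_i,\quad \mathcal R_{\mathsf tj}=\sigma_j,\quad \mathcal R_{i\mathsf t}=-\epsilon-(1-\epsilon)\sigma_i,\quad \mathcal R_{\mathsf{tt}}=0.$$
Let $p=(p^\mu,0)$ and $q=(\frac12,\frac12,0)$. Then $\mathcal Rq=(0,0,-d,0)$ and every entry of $p^\top\mathcal R$ is $-\epsilon$. So $\mathcal E(m)=\epsilon$.

At the solution, put $X=x_+-x_-$ and $Y=y_+-y_-$. The test actions show that
$$\mathcal E(z)-\epsilon\ge Y+(1-\epsilon)X,\tag{9}$$
and the equilibrium equations are
$$Y=\tanh\frac{h(\mu-x_{\mathsf b})-kX}\eta,\qquad X=(1-x_{\mathsf b})\tanh\frac{kY}\eta,\qquad \omega=\frac{e^{(hY-d)/\eta}}{\cosh(kY/\eta)}.\tag{10}$$

*Lower bound for $\eta\le1$.* First let $\epsilon\le\eta/4$. Choose
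$$k=0,\qquad d=\eta/2,\qquad \mu=2\epsilon/\eta\le\tfrac12,\qquad h=\min\{\tfrac12,\eta/\sqrt\mu\}.$$
All entries lie in $[-1,1]$, and $X=0$. Put $S=h\mu/\eta=\min\{\epsilon/\eta^2,\sqrt{2\epsilon/\eta}\}$, so that $\Psi/2\le S\le\sqrt\mu\le1$. There are two cases.

- If $hY\ge d/2$, then $Y\ge\eta/(4h)\ge\sqrt\mu/4\ge S/4$.
- Otherwise $\omega\le e^{-1/4}$, and (8) gives $\mu-x_{\mathsf b}\ge\mu/10$. Then $Y\ge\tanh(S/10)\ge S/11$.

In both cases $\Phi\ge\Psi/22$. For $\epsilon>\eta/4$, use the example built for $\eta/4$. It has $S\ge1/4$, so $\Phi\ge1/44\ge\Psi/44$.

*Regime 2.* Let $\theta=\sqrt{\epsilon/\eta^3}\to0$ and $\kappa=\sqrt2-1$. Choose
$$d=\theta\eta,\qquad \mu=\theta\eta^2,\qquad h=1-d,\qquad k=\kappa\eta.$$
The entries eventually lie in $[-1,1]$. Applying (7) on the supports gives $|Y|=O(\theta^2\eta)$. Thus $\omega=1-\theta+O(\theta^2)$, and (8) gives $\mu-x_{\mathsf b}\sim\mu\theta=\epsilon/\eta$.

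Now (10) yields $X=(\kappa+o(1))Y$ and $(1+\kappa^2)Y\sim\epsilon/\eta^2$. The claim follows from (9), because $(1+\kappa)/(1+\kappa^2)=c$.

**Game II (regime 1).** Let $Y_0=\sqrt{\epsilon/(2\eta)}$. In this regime $\eta\to0$, $Y_0\to0$ and $Y_0/\eta\to\infty$. Put $d=Y_0/2$ and $\mu=2\eta Y_0$.

Both players have actions $+,-,\mathsf b,\mathsf t$ and magnet $(p^\mu,0)$. For $i,j\ne\mathsf t$, let
$$C_{ij}=\tfrac12\sigma_j(\beta_i-\mu)-d\beta_i,\qquad \mathcal R_{ij}=C_{ij}-C_{ji},\qquad \mathcal R_{\mathsf tj}=\sigma_j=-\mathcal R_{j\mathsf t},\qquad \mathcal R_{\mathsf{tt}}=0.$$
The entries eventually lie in $[-1,1]$. The matrix is antisymmetric and $\mathcal Rq=(d\mu,d\mu,d\mu-d,0)$, so $\mathcal E(m)=2d\mu=\epsilon$.

By uniqueness, the solution has $x=y$. With $Y=y_+-y_-$, the test actions give $\mathcal E(z)\ge2Y$, and the equilibrium equations give
$$Y=(1-x_{\mathsf b})\tanh\frac{\mu-x_{\mathsf b}}{2\eta},\qquad \omega\le e^{(Y-Y_0)/(2\eta)}.$$

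Suppose that $Y\le(1-\zeta)Y_0$ along a subsequence, for some fixed $\zeta>0$. Then $\omega\to0$, so $x_{\mathsf b}=o(\mu)$ and $Y\sim\mu/(2\eta)=Y_0$, a contradiction. Hence $\mathcal E(z)\ge(2-o(1))Y_0$. Since $2Y_0=\sqrt{2\epsilon/\eta}$ and $\epsilon=o(Y_0)$, the claim follows.

**Game III ($\eta\ge1$ and regime 3).** For $\epsilon\le1/4$, let $\mu=\sqrt\epsilon$ and
$$\mathcal R=\begin{pmatrix}-1+2\mu+\mu^2&-1\\-1+\mu+\mu^2&1\end{pmatrix},\qquad p=(1-\mu,\mu),\qquad q=(1,0).$$
Both entries of $p^\top\mathcal R$ equal $-1+2\mu$, so $\mathcal E(m)=\mu^2=\epsilon$.

The solution has $y=q$, and the odds of the second row are multiplied by $\omega=e^{-\mu/\eta}$. The second column and (8) give
$$\Phi\ge2(\mu-x_{\mathsf b})\ge2\mu(1-\mu)(1-e^{-\mu/\eta}).$$
In regime 3 this is asymptotic to $2\epsilon/\eta$. For $\eta\ge1$ it is at least $3\epsilon/(4\eta)$, while $\Psi\le2\epsilon/\eta$. For $1/4<\epsilon\le2$, the example built for $1/4$ gives $\Phi\ge3/(16\eta)\ge3\Psi/64$. $\square$

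### A.4 Proof of Theorem 3

We allow arbitrary blocks. Write $z_k=\pi^k$ and $m=z_0$. Both procedures have the form $z_k=m^{\theta_k}$, with $\theta_0=0$ and
$$(1+\nu)\theta_k=\theta_{k-1}+\alpha_kGz_{k'}.$$
In case (a), $\nu=0$, $\alpha_k=1/\eta_k$ and $k'=k$. In case (b), $\nu=\alpha\eta$, $\alpha_k=\alpha$ and $k'=k-1$.

Let $\omega_{n,k}=\alpha_k(1+\nu)^{-(n-k+1)}$ and $T_n=\sum_{k=1}^n\omega_{n,k}$. Then $(1+\nu)T_n=T_{n-1}+\alpha_n$, and $T_n$ increases from $T_0=0$ to $T_K=T$.

The next lemma adapts the descent estimate of [8] to include a forcing term.

**Lemma 7.** *Let $v_0\in Z$ have full support, and let $v_k=v_0^{e_k}$, where $e_0=0$ and*
$$(1+\nu)e_k=e_{k-1}+\alpha_k\big(G(v_{k'}-v_0)+f_k\big).$$
*Then $\mathrm{KL}(v_0,v_n)\le\sum_{k=1}^n\omega_{n,k}\langle v_k-v_0,f_k\rangle$.*

*Proof.* Take the inner product of the recursion with $v_k-v_0$. Use (3), skew symmetry and the identity
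$$\langle v_k-v_0,e_k-e_{k-1}\rangle=\mathrm{KL}(v_0,v_k)-\mathrm{KL}(v_0,v_{k-1})+\mathrm{KL}(v_k,v_{k-1}).$$
The result is
$$\begin{aligned}(1+\nu)\mathrm{KL}(v_0,v_k)-\mathrm{KL}(v_0,v_{k-1})={}&\alpha_k\langle v_k-v_0,f_k\rangle+\alpha_k\langle v_k-v_0,G(v_{k'}-v_k)\rangle\\&-\mathrm{KL}(v_k,v_{k-1})-\nu\,\mathrm{KL}(v_k,v_0).\end{aligned}$$
The term containing $G$ vanishes in case (a). In case (b), since $\alpha^2L^2\le\nu$, it is at most
$$\tfrac12\|v_k-v_{k-1}\|^2+\tfrac12\alpha^2L^2\|v_k-v_0\|^2\le\mathrm{KL}(v_k,v_{k-1})+\nu\,\mathrm{KL}(v_k,v_0).$$
So the last three terms have a nonpositive sum. Unrolling the resulting inequality proves the lemma. $\square$

**Square-root bound.** Apply Lemma 7 with $v_k=z_k$ and $f_k=Gm$. By (4),
$$0\le\mathrm{KL}(m,z_n)\le\sum_{k=1}^n\omega_{n,k}\big(\epsilon-\Delta(z_k)\big).\tag{11}$$
Hence $\mathrm{KL}(m,z_K)\le T\epsilon$, and $|z_K-m|\le2\sqrt{T\epsilon}$.

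**Linear bound.** Inequality (11) also implies
$$\sum_{k=1}^n\omega_{n,k}\Delta(z_{k'})\le T_n\epsilon.\tag{12}$$
This is immediate in case (a). In case (b) we have $\omega_{n,k+1}=\omega_{n-1,k}$, so the sum is at most $\omega_{n,1}\epsilon+T_{n-1}\epsilon=T_n\epsilon$.

Now define $v_k=z_k^{(T-T_k)Gm}$. Then $v_K=z_K$, and Lemma 6 gives $|v_k-z_k|\le2T\Delta(z_k)$. Moreover, $v_k=v_0^{e_k}$ with $e_k=\theta_k-T_kGm$, and
$$(1+\nu)e_k=e_{k-1}+\alpha_kG(z_{k'}-m).$$
So Lemma 7 applies with $f_k=G(z_{k'}-v_{k'}+v_0-m)$.

Let $d=\max_{k\le K}\|v_k-v_0\|$, attained at $k=n$. By (2) and (12),
$$\tfrac12d^2\le\sum_{k=1}^n\omega_{n,k}\,Ld\cdot2T\big(\Delta(z_{k'})+\epsilon\big)\le4LT^2\epsilon\,d.$$
Thus $d\le8LT^2\epsilon$, and
$$|z_K-m|\le|v_0-m|+\sqrt2\,d\le(2T+12LT^2)\epsilon.$$
Both claims now follow from (2). $\square$

### A.5 Proof of Theorem 4

**Best responses.** Let $F$ be a union of subgames, and freeze fully mixed play outside $F$. Fix $\pi_2$. Up to a constant, we can write
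$$u(\pi_1',\pi_2)=\sum_{s,a}P_1^{\pi'}(s)\,\pi_1'(s,a)\,r(s,a).$$
For Player 1's infosets $s\in F$, define from the leaves upward
$$Q(s,a)=r(s,a)+\sum_{s'}W(s'),\qquad \pi_1(s,a)=\pi_1^M(s,a)\exp\frac{Q(s,a)-W(s)}{\eta w(s)}.$$
Here $s'$ ranges over the player's next infosets after $(s,a)$, and $W(s)$ is the number that normalizes $\pi_1(s)$.

Substitute $r(s,a)=W(s)-\sum_{s'}W(s')+\eta w(s)\log\frac{\pi_1(s,a)}{\pi_1^M(s,a)}$ into $V$. The $W$ terms telescope to a quantity that does not depend on $\pi_1'$ inside $F$. Hence every $\pi_1'$ with the frozen behavior outside $F$ satisfies
$$V(\pi_1,\pi_2)-V(\pi_1',\pi_2)=\eta D_w(\pi_1',\pi_1).\tag{13}$$

So the regularized best response is unique and fully mixed, and the same holds for Player 2. A saddle point exists because $V$ is continuous and concave-convex in the sequence form, where freezing is a linear constraint. It is unique because saddle points are interchangeable.

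**Reduction to one solve.** Let $F$ be the union of the maximal subgames that are solved, and freeze the blueprint outside $F$. These subgames are disjoint, so $V$ is a constant plus one separate term for each. Solving them produces the saddle point for $F$.

This profile is already a saddle point for every smaller subgame. By uniqueness, later solves leave it unchanged, so it equals $\hat\pi$. This use of uniqueness follows [6].

**Part (a).** Put $J_i=D_w(\hat\pi_i,\pi_i^M)+D_w(\pi_i^M,\hat\pi_i)$. Apply (13) with $\pi_1'=\pi_1^M$, and its analogue for Player 2. Adding the two gives
$$\eta(J_1+J_2)=u(\hat\pi_1,\pi_2^M)-u(\pi_1^M,\hat\pi_2)\le\epsilon.$$

Fix any strategy of player $i$'s opponent. By the chain rule, the KL divergence between the laws of play under $\pi_i$ and $\pi_i'$ is
$$\sum_sP_i^\pi(s)\Big(\sum_{h\in s}P_{-i}^\pi(h)\Big)\mathrm{KL}(\pi_i(s),\pi_i'(s))\le D_w(\pi_i,\pi_i').$$
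By Pinsker's inequality in both directions, the laws under $\hat\pi_i$ and $\pi_i^M$ are within $\ell_1$ distance $\sqrt{J_i}$. Therefore
$$\mathcal E(\hat\pi)\le\epsilon+L\big(\sqrt{J_1}+\sqrt{J_2}\big)\le\epsilon+L\sqrt{2\epsilon/\eta}.$$

**Part (b).** We use the correspondence between dilated entropy and the reduced normal form [11], adapted to a magnet and to frozen play.

A *plan* chooses an action at each of the player's infosets that is not excluded by its own earlier choices. The matrix game on plans has entries bounded by $L$. The *lift* $\ell(\pi_i)$ gives each plan the product of the probabilities of its actions. Lifting preserves payoffs and exploitability.

By Kuhn's theorem, every distribution $x$ on plans has a behavioral strategy $\beta$ such that the plan contains $(s,a)$ with probability $P_i^\beta(s)\beta(s,a)$. In particular, $x$ and $\beta$ have the same payoffs. Taking the expectation of $\log(\ell(\beta)/\ell(\pi_i'))$ under $x$ gives, for fully mixed $\pi_i'$,
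$$\mathrm{KL}(x,\ell(\pi_i'))=\mathrm{KL}(x,\ell(\beta))+D_1(\beta,\pi_i').\tag{14}$$

Put two plans in the same block when they make the same choices outside $F$, and let $m$ be the lifted blueprint. Every predecessor of an infoset outside $F$ is also outside $F$. So a behavioral strategy that equals the blueprint outside $F$ lifts to a distribution with the block masses of $m$. Conversely, if $x$ has these block masses, then $\beta$ equals the blueprint outside $F$.

By (14), replacing $x$ by $\ell(\beta)$ keeps the payoff and lowers each KL penalty toward a lift to the corresponding $D_1$ penalty. Hence regularized best responses, regularized equilibria and MMD steps all lift to their counterparts on $Z$.

In particular, the lift of $\hat\pi$ is the regularized equilibrium on $Z$, and (7) proves part (b). For the final claim, the updates separate across disjoint subgames, so together they form one run on $Z$. Section A.4 then applies. $\square$

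### A.6 Proof of Theorem 5

We borrow the information structure of the electronic mail game [12]. Chance draws $k\in\{1,\dots,n\}$ with probability $p_k\propto4^k$. Of the two numbers $k-1$ and $k$, Player 1 is told the even one and Player 2 the odd one. A player told $j\ge1$ secretly picks $a_j\in\{-1,1\}$, and we set $a_0=1$. The player told $k$ then receives $b_ka_{k-1}a_k$ from the other, with $b_k$ defined below.

The infoset $j$ has $\rho_j=p_j+p_{j+1}\le5p_j$, where $p_{n+1}=0$. Let $r=4^{-\gamma}=\frac12\sqrt{1-3\eta}$, and define
$$H_k=\sum_{j=k}^n\eta\rho_j\,r^j\operatorname{artanh}(r^j),\qquad b_k=\frac{H_k}{p_kr^{2k-1}},\qquad H_{n+1}=b_{n+1}=0.$$
Since $\operatorname{artanh}t\le1.1\,t$ on $[0,\frac12]$, we have
$$0<b_k\le\frac{5.5\,\eta r}{1-4r^2}=\frac{5.5\,r}3<1.$$

Let the blueprint be uniform. Only infoset 1 can gain by deviating, so $0<\epsilon=p_1b_1\le4^{1-n}$.

Consider the profile in which $a_j$ has mean $r^j$. At infoset $j\ge1$, the owner's payoff is linear in this mean, with slope
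$$p_jb_jr^{j-1}-p_{j+1}b_{j+1}r^{j+1}=\frac{H_j-H_{j+1}}{r^j}=\eta\rho_j\operatorname{artanh}(r^j).$$
The KL divergence from the uniform distribution, as a function of the mean, has derivative $\operatorname{artanh}$. So the profile satisfies every first-order condition for $w=\rho$, and it is $\hat\pi$.

Playing $+1$ at infoset $n$ gains $\eta p_n\operatorname{artanh}(r^n)(1-r^n)$ in the unregularized game. Since $p_n\ge3/4$ and $r^n\le1/2$,
$$\mathcal E(\hat\pi)\ge\tfrac38\,\eta\,r^n=\tfrac38\,\eta\,(4^{-n})^\gamma\ge\tfrac38\,\eta\,(\epsilon/4)^\gamma.$$
Letting $n\to\infty$ makes $\epsilon$ arbitrarily small. $\square$
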